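# Variance Approximation for Network Reliability on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the link probabilities of a network are estimated from data, its reliability is a random variable, and the variance tells us how far the computed value can be trusted. Knowledge compilation yields this variance in polynomial time on graphs of constant treewidth. We ask whether it can be approximated, with relative error, on all graphs. First, we give a fully polynomial randomized approximation scheme (FPRAS) for the variance of all-terminal reliability whenever the normalized uncertainties of the links are within a polynomial factor of each other. Without this condition the problem is #BIS-hard. Second, we prove that the variance of two-terminal reliability is NP-hard to approximate within a factor $2^{cm}$ on networks of $m$ identically distributed links, although the mean has an FPRAS. Finally, we apply the scheme to link probabilities learned from observations, where the condition holds automatically.

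## 1 Introduction

*Network reliability* is the probability that given terminals remain connected when links fail independently. It is a weighted model count (WMC) of the Boolean function that expresses connectivity. In practice the link probabilities are estimates, so it is natural to treat them as random variables and ask for the *variance* of the reliability.

Nakamura, Nishino, and Yasuda (2026) showed that the variance of a WMC is computable in polynomial time from a structured d-DNNF. They deduced a polynomial time algorithm for the variance of reliability on graphs of constant treewidth. For the *mean*, no width restriction is needed if we accept a small relative error: both all-terminal and two-terminal reliability have an FPRAS. This leads to our question.

> Can the variance of network reliability be approximated on every graph?

Sampling the link probabilities does not answer it, because exponentially rare samples may carry most of the variance. Subtracting the squared mean from an approximate second moment does not answer it either, because the two can agree in many digits.

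The answer depends on the terminals. We make three contributions.

1. For all-terminal reliability, we approximate the variance on every graph in time polynomial in the input length, the inverse error, and the ratio $\kappa$ between the largest and smallest normalized link variance (Theorem 7). Removing the dependence on $\kappa$ would give an FPRAS for #BIS (Theorem 13).
2. For two-terminal reliability, approximation within a factor $2^{cm}$ is NP-hard (Theorem 12). This holds for every fixed nondegenerate choice of link mean and variance, including that of the uniform distribution on $[0,1]$. The factor is optimal up to the constant $c$.
3. When link probabilities are learned from a list of observations, the all-terminal scheme is an FPRAS with no further assumption. It also selects links for additional measurement with a provable guarantee (Theorem 16).

## 2 Related Work

Nakamura et al. (2022) computed the variance of reliability with ordered binary decision diagrams, in polynomial time for constant pathwidth. The extension to constant treewidth by Nakamura, Nishino, and Yasuda (2026) is the closest work to ours. Their hardness results concern exact computation for general circuits. To our knowledge, neither an approximation scheme nor NP-hardness of approximation was known for the variance of reliability on general graphs.

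For fixed link probabilities, Karger (1999) gave an FPRAS for all-terminal *un*reliability, and Guo and Jerrum (2019) gave one for all-terminal reliability. Feng, Fu, and Guo (2026) gave an FPRAS for two-terminal reliability. They also proved that two-terminal unreliability is #BIS-hard, leaving its NP-hardness open. OpenAI (2026) and Chen and Liu (2026) obtained an FPRAS for counting the common bases of two matroids, and Chen and Liu applied it to reliability with fixed probabilities. We use that scheme as a subroutine.

Several other ingredients are known. Writing a second moment with two coupled copies is the network doubling of Hooper et al. (2009), and it underlies noise sensitivity (Benjamini, Kalai, and Schramm 1999). Lemma 11 adapts Karger's method to pairs of cuts. The last step of Theorem 12 follows the usual reduction from maximum cut to an antiferromagnetic spin system (Jerrum and Sinclair 1993). Theorem 13 uses a graph of Provan and Ball (1983). The new steps are the control of cancellation in the variance, the encoding of two correlated connected subgraphs as common bases, and a gadget in which uncertainty makes two vertices prefer opposite sides of a cut.

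## 3 Preliminaries

A *network* is a connected undirected multigraph $G=(V,E)$ with $n\ge2$ vertices and $m$ links. For terminals $T\subseteq V$ and $X\subseteq E$, let $f_T(X)=1$ if $T$ lies in one component of $(V,X)$, and $f_T(X)=0$ otherwise. The *all-terminal* case is $T=V$, and the *two-terminal* case is $T=\{s,t\}$. We call $X$ *connected* if $f_V(X)=1$. A *cut* is the set of links crossing a nontrivial bipartition of $V$.

An *FPRAS* returns a value within a factor $1\pm\varepsilon$ of its target with probability at least $1-\delta$. Its running time is polynomial in the input length, $1/\varepsilon$, and $\log(1/\delta)$. The problem #BIS asks for the number of independent sets of a bipartite graph. It is conjectured to have no FPRAS; see Dyer et al. (2004).

We use four known results.

**Fact 1** (OpenAI 2026; Chen and Liu 2026). *There is an FPRAS for the number of common bases of two matroids of equal rank given by independence oracles.*

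The same then holds for $\sum_B\prod_{z\in B}w(z)$, where $B$ ranges over the common bases and the weights are nonnegative rationals in binary. Appendix A gives the reduction.

**Fact 2** (Karger and Stein 1996). *In a connected graph with positive link weights, for each integer $j\ge1$, at most $n^{2j}$ cuts have weight at most $j$ times the minimum. For fixed $j$, they can be listed with high probability in polynomial time.*

**Fact 3** (Karp, Luby, and Madras 1989). *The probability of a union of listed events has an FPRAS if, for each event, we can efficiently compute its probability, sample conditionally on it, and test membership.*

**Fact 4** (Håstad 2001). *There is $\gamma>0$ such that it is NP-hard to estimate the maximum cut size $\mathrm{mc}(H)$ of a graph $H=(V_H,E_H)$ within additive error $\gamma|E_H|$.*

## 4 Variance of Network Reliability

Each link $e$ has a random probability $P_e\in[0,1]$ of being present, and we put $N_e=1-P_e$. The $P_e$ are independent, with means $\mu_e$ and variances $\sigma_e^2$. For a Boolean function $g$ on subsets of $E$, let
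$$W_g=\sum_{X:\,g(X)=1}\ \prod_{e\in X}P_e\prod_{e\notin X}N_e .$$
The reliability is $R=W_{f_T}$ and the unreliability is $U=W_{\neg f_T}=1-R$. They have the same variance.

**Problem 5.** Given $G$, $T$, and rationals $\mu_e\in(0,1)$ and $\sigma_e^2\in[0,\mu_e(1-\mu_e)]$, approximate the variance $\mathrm V[R]$.

These ranges cover every random variable in $[0,1]$ whose mean is neither $0$ nor $1$. We define the *normalized variance* of a link and the *spread* of the input by
$$\rho_e=\frac{\sigma_e^2}{\mu_e(1-\mu_e)}\in[0,1],\qquad \kappa=\frac{\rho_{\max}}{\rho_{\min}},$$
with $\kappa=\infty$ if $\rho_{\min}=0$. A $\mathrm{Beta}(\alpha,\beta)$ link has $\rho_e=1/(\alpha+\beta+1)$. Identically distributed uncertain links have $\kappa=1$.

Draw the $P_e$, and then draw two link sets $X,Y$ independently with these probabilities. The indicator pairs $(X_e,Y_e)$ are independent across links. They take the values $11,10,01,00$ with probabilities
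$$w_e^{11}=\mu_e^2+\sigma_e^2,\qquad w_e^{10}=w_e^{01}=\mu_e(1-\mu_e)-\sigma_e^2,\qquad w_e^{00}=(1-\mu_e)^2+\sigma_e^2 .$$
Expansion gives
$$w_e^{11}w_e^{00}-w_e^{10}w_e^{01}=\sigma_e^2, \tag{1}$$
and conditional independence gives
$$\mathrm E[W_g^2]=\Pr[g(X)=g(Y)=1]. \tag{2}$$
In particular, the input of Problem 5 determines $\mathrm V[R]$.

**Example 6.** Let $G$ be a path, let $T=V$, and let every $P_e$ be uniform on $[0,1]$. Then $\mathrm V[R]=3^{-m}-4^{-m}$ and $\mathrm E[R^4]=5^{-m}$. One sample of $R^2$ has relative variance $(9/5)^m-1$, even though $R$ can be evaluated exactly.

## 5 Tractability Results

In this section $T=V$, and we establish the following result.

**Theorem 7.** *On every network with $\rho_{\min}>0$, the variance of all-terminal reliability can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in the input length, $\kappa$, $1/\varepsilon$, and $\log(1/\delta)$.*

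The means may be exponentially close to $0$ or $1$, and the $\rho_e$ may all be exponentially small. When every $\rho_e=1$, the variance equals $\mathrm E[R]\,\mathrm E[U]$. Thus the theorem generalizes the existence of an FPRAS for both all-terminal reliability and unreliability.

We first express the variance through second moments, then approximate the second moments of $R$ and $U$, and finally bound the cancellation.

### 5.1 Decomposition Lemmas

Number the links $1,\dots,m$. Let $W$ be either $R$ or $U$, regarded as a multilinear polynomial in $P_1,\dots,P_m$. For $z\in[0,1]$, put
$$W_i(z)=W(P_1,\dots,P_{i-1},z,\mu_{i+1},\dots,\mu_m),\qquad D_i=W_i(1)-W_i(0).$$
Let $d_i=\mathrm E[D_i^2]$ and $M_i(z)=\mathrm E[W_i(z)^2]$. Then $M_i(z)$ is the second moment of $W$ for a modified input, in which link $i$ has mean $z$ and links $i,\dots,m$ have variance zero.

**Lemma 8.** *We have*
$$\mathrm V[W]=\sum_i\sigma_i^2d_i,\qquad d_i=8\bigl(M_i(\tfrac14)-2M_i(\tfrac12)+M_i(\tfrac34)\bigr), \tag{3}$$
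*and $M_i(z)\le2(\mathrm E[W^2]+d_i)$ for every $z\in[0,1]$.*

*Proof.* By multilinearity, $W_i(P_i)=\mathrm E[W\mid P_1,\dots,P_i]$ and $W_i(\mu_i)=\mathrm E[W\mid P_1,\dots,P_{i-1}]$. The martingale differences $(P_i-\mu_i)D_i$ are orthogonal, and $D_i$ is independent of $P_i$. This proves the first identity.

Next, $W_i(z)=W_i(\mu_i)+(z-\mu_i)D_i$. Hence $M_i$ is a quadratic polynomial whose coefficient of $z^2$ is $d_i$, which proves the second identity. The bound follows from $(x+y)^2\le2x^2+2y^2$ and Jensen's inequality $\mathrm E[W_i(\mu_i)^2]\le\mathrm E[W^2]$. ∎

The monotonicity of connectivity keeps the variance from being too small.

**Lemma 9.** *With $\bar w=\mathrm E[W]$, we have $\mathrm V[W]\ge\dfrac{4\rho_{\min}}{m}\,\bar w^2(1-\bar w)^2$.*

*Proof.* Let $v_i=\mu_i(1-\mu_i)\le1/4$. Let $I_i$ be the probability that flipping $X_i$ changes $f_T(X)$. Since $f_T$ is monotone, $|\mathrm E[D_i]|=I_i$. Lemma 8 therefore gives
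$$\mathrm V[W]\ge\rho_{\min}\sum_iv_iI_i^2 .$$
The Efron–Stein inequality for $f_T(X)$, followed by the Cauchy–Schwarz inequality, gives
$$\bar w(1-\bar w)\le\sum_iv_iI_i\le\Bigl(\frac m4\sum_iv_iI_i^2\Bigr)^{1/2}.$$
Combining the two bounds proves the lemma. ∎

### 5.2 Second Moments

The next two lemmas need no assumption on $\kappa$, and they allow links of variance zero.

For reliability, the difficulty is that $X_e$ and $Y_e$ are positively correlated, whereas matroid constraints make elements compete. We therefore encode the links *present* in $X$ together with the links *absent* from $Y$.

**Lemma 10.** *There is an FPRAS for $\mathrm E[R^2]$.*

*Proof.* By (2), $\mathrm E[R^2]=\sum_{i,j=n-1}^{m}Z_{ij}$, where $Z_{ij}$ is the probability that $X$ and $Y$ are connected, $|X|=i$, and $|Y|=j$. We write each $Z_{ij}$ as a weighted count of common bases.

For every link $e$, create five elements with the following weights.

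| Element | $x_e$ | $y_e$ | $z_e$ | $y'_e$ | $z'_e$ |
|---|---|---|---|---|---|
| Weight | $w_e^{11}$ | $\sigma_e^2/w_e^{11}$ | $w_e^{01}$ | $w_e^{10}/w_e^{11}$ | $1$ |

The first matroid is a partition matroid of rank $2m$. A basis takes one element from each block $\{x_e,y_e,z_e\}$ and one from each block $\{y'_e,z'_e\}$.

For the second, recall that the complements of connected sets are the independent sets of the cographic matroid. By truncation, the complements of the connected sets of a fixed size are the bases of a matroid. By duality, so are those connected sets themselves. The second matroid is the direct sum of the following three.

- On the elements $x_e$, the bases are the connected sets of size $i$.
- On the elements $y_e,y'_e$, the bases are the complements of connected sets of size $j$, where $y_e$ and $y'_e$ are parallel copies of $e$.
- On the $2m$ elements $z_e,z'_e$, we take the uniform matroid of rank $m-i+j$.

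Its rank is $i+(m-j)+(m-i+j)=2m$. Both matroids have polynomial time independence tests.

Take a basis $B$ of the first matroid that contains no pair $\{y_e,y'_e\}$. Define
$$X=\{e:x_e\in B\},\qquad Y=\{e:y_e,y'_e\notin B\}.$$
Then $B$ is a basis of the second matroid exactly when $X$ and $Y$ are connected and have sizes $i$ and $j$. Indeed, the condition on the uniform part then follows from $|B|=2m$. The possible choices at a link are as follows.

| $(X_e,Y_e)$ | Choices | Total weight |
|---|---|---|
| $(1,1)$ | $x_ez'_e$ | $w_e^{11}$ |
| $(1,0)$ | $x_ey'_e$ | $w_e^{10}$ |
| $(0,1)$ | $z_ez'_e$ | $w_e^{01}$ |
| $(0,0)$ | $y_ez'_e$ or $z_ey'_e$ | $(\sigma_e^2+w_e^{01}w_e^{10})/w_e^{11}=w_e^{00}$ |

The last equality is (1). Hence the common bases have total weight $Z_{ij}$. We approximate each $Z_{ij}$ by the weighted form of Fact 1 and add the results. ∎

**Lemma 11.** *There is an FPRAS for $\mathrm E[U^2]$.*

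*Proof.* Let $\eta\in(0,1)$ be the required relative error. For cuts $C,C'$, let $\mathcal A_{C,C'}$ be the event that $X\cap C=Y\cap C'=\emptyset$. By (2), $\mathrm E[U^2]$ is the probability of the union of these events.

Put $\theta(C)=\prod_{e\in C}(w_e^{00})^{1/2}$ and $\theta=\max_C\theta(C)$. By the Cauchy–Schwarz inequality,
$$\Pr[\mathcal A_{C,C'}]=\mathrm E\Bigl[\prod_{e\in C}N_e\prod_{e\in C'}N_e\Bigr]\le\theta(C)\theta(C'),$$
with equality if $C=C'$. In particular, $\mathrm E[U^2]\ge\theta^2$.

Apply Fact 2 with the positive weights $\ln(1/w_e^{00})$. At most $n^{2j}$ cuts satisfy $\theta(C)\ge\theta^j$. We can also find $\theta^2$ and list the family $\mathcal C=\{C:\theta(C)\ge\theta^2\}$. To do so, round the weights up to rationals by a factor at most $3/2$, list the cuts within three times the minimum, and compare the rationals $\theta(C)^2$ exactly.

If $\theta>\eta/(16n^{10})$, then $\mathrm E[U^2]$ is at least inverse polynomial, and direct sampling of $(X,Y)$ suffices.

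Otherwise $n^2\theta\le1/2$. Grouping the cuts by the integer $i$ with $\theta^{i+1}<\theta(C)\le\theta^i$ gives
$$S_j:=\sum_{C:\,\theta(C)\le\theta^j}\theta(C)\le\sum_{i\ge j}n^{2i+2}\theta^i\le2n^{2j+2}\theta^j .$$
The events with $C\notin\mathcal C$ or $C'\notin\mathcal C$ thus have total probability at most
$$2S_1S_2\le8n^{10}\theta^3\le\tfrac\eta2\,\mathrm E[U^2].$$
At most $n^8$ events remain. Each constrains the independent pairs $(X_e,Y_e)$ separately, so Fact 3 approximates the probability of their union within a factor $1\pm\eta/2$. ∎

### 5.3 Procedure and Complexity

The algorithm has three steps.

1. Estimate $\mathrm E[R]$ within additive error $1/4$ by sampling $X$. Set $W=R$ if the estimate is at most $1/2$, and $W=U$ otherwise.
2. Put $\eta=\varepsilon/(144m^2\kappa)$. By Lemma 10 or 11, estimate $M_i(z)$ within a factor $1\pm\eta$ for every $i$ and every $z\in\{\frac14,\frac12,\frac34\}$.
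3. Substitute these estimates into (3) and return the result.

*Proof of Theorem 7.* Give each of the $3m+1$ estimates failure probability $\delta/(3m+1)$. The running time is as claimed. Suppose that all estimates succeed, and write $\mathrm V=\mathrm V[W]=\mathrm V[R]$.

By Lemma 8, the estimate of $d_i$ has error at most $64\eta(\mathrm V+\bar w^2+d_i)$. Multiplying by $\sigma_i^2$ and summing, the output has error at most
$$64\eta\Bigl((\mathrm V+\bar w^2)\sum_i\sigma_i^2+\mathrm V\Bigr).$$
Step 1 ensures $\bar w\le3/4$, so Lemma 9 gives $\bar w^2\le4m\mathrm V/\rho_{\min}$. Also $\sum_i\sigma_i^2\le m\rho_{\max}/4\le m/4$. The error is therefore at most
$$64\eta\,\mathrm V\,(m/4+m^2\kappa+1)\le144\,\eta\,m^2\kappa\,\mathrm V=\varepsilon\mathrm V .$$
∎

## 6 Intractability Results

We now show that Theorem 7 needs both the choice $T=V$ and the dependence on $\kappa$.

**Theorem 12.** *Fix rationals $\mu,\sigma^2$ with $0<\sigma^2<\mu(1-\mu)$. There is $c>0$ such that approximating the variance of two-terminal reliability within a factor $2^{cm}$ is NP-hard, even on simple graphs in which every link has mean $\mu$ and variance $\sigma^2$.*

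**Theorem 13.** *If the variance of all-terminal reliability has an FPRAS for arbitrary inputs with $\rho_{\min}>0$, then #BIS has an FPRAS.*

The factor in Theorem 12 is optimal up to $c$. Indeed, the proof of Lemma 9 works for every $T$. Since $\mathrm E[R]\ge\mu^m$ and $\mathrm E[U]\ge(1-\mu)^m$, it gives $2^{-O(m)}\le\mathrm V[R]\le1$.

### 6.1 Two Terminals

Call a link *standard* if it has mean $\mu$ and variance $\sigma^2$. For such a link, let $a=\mathrm E[N_e]$, $b=\mathrm E[N_e^2]$, and $\nu=\mathrm E[P_e^2]$. The assumptions give
$$a^2<b<1,\qquad \mu^2<\nu<\mu .$$

A subnetwork $\Gamma$ attached at two poles acts as a single link. Its failure probability $N_\Gamma$ is the probability, given its link probabilities, that it does not connect the poles. We first simulate links that have no uncertainty.

**Lemma 14.** *For every $q\in(0,1)$, there are two-pole networks $\Gamma_\ell$ of standard links such that $\mathrm E[(N_{\Gamma_\ell}-q)^2]\to0$ as $\ell\to\infty$.*

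*Proof.* Take $k=\lceil\mu^{-\ell}\ln(1/q)\rceil$ parallel paths of length $\ell$. Then
$$\mathrm E[N_{\Gamma_\ell}]=(1-\mu^\ell)^k\to q,\qquad \mathrm E[N_{\Gamma_\ell}^2]=(1-2\mu^\ell+\nu^\ell)^k\to q^2,$$
where the second limit uses $\nu<\mu$. ∎

A *gadget* is a network with four poles $s,t,u,v$. For $i,j\in\{s,t\}$, merge $u$ into $i$ and $v$ into $j$. Let $F_{ij}$ be the $s$–$t$ unreliability of the result, and put $g_{ij}=\mathrm E[F_{ij}^2]$. The key lemma says that the second moment can favor placing $u$ and $v$ on opposite sides.

**Lemma 15.** *There is a gadget of standard links with $g_{ss}=g_{tt}>0$ and $g_{st}\,g_{ts}>g_{ss}^2$.*

*Proof.* Let $L$ be a large integer and $\xi=b^{L/2}/4$. Consider the following gadget.

```
          u           v
          |           |
  s ----- x ========= y ----- t
```

For now, $sx$ and $yt$ have the fixed failure probability $\xi$, and $ux$ and $vy$ have the fixed failure probability $1/2$. Between $x$ and $y$ is a bundle of $L$ parallel standard links. Its failure probability $Q$ satisfies $\mathrm E[Q]=a^L$ and $\mathrm E[Q^2]=b^L$.

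Let $A_{ij}$ be the probability that $s$ and $t$ are disconnected given that the bundle fails, and $B_{ij}$ the same probability given that it works. In the first case, neither $x$ nor $y$ may have present links to both terminals. In the second case, all links from $\{x,y\}$ to $s$, or all links from $\{x,y\}$ to $t$, must fail. This gives the middle two columns below.

| $ij$ | $A_{ij}$ | $B_{ij}$ | $\lim_{L\to\infty}g_{ij}/b^L$ |
|---|---|---|---|
| $st$ | $1$ | $\xi-\xi^2/4$ | $272/256$ |
| $ts$ | $(1+\xi)^2/4$ | $\xi-\xi^2/4$ | $32/256$ |
| $ss$, $tt$ | $(1+\xi)/2$ | $5\xi/4-\xi^2/4$ | $89/256$ |

For the last column, $F_{ij}=Q(A_{ij}-B_{ij})+B_{ij}$ gives
$$g_{ij}=b^L(A_{ij}-B_{ij})^2+2a^L(A_{ij}-B_{ij})B_{ij}+B_{ij}^2 .$$
After division by $b^L$, the middle term is $O((a/\sqrt b)^L)$, which tends to zero. Since $\xi\to0$ and $b^L=16\xi^2$, the limit equals $\lim\bigl(A_{ij}^2+(B_{ij}/\xi)^2/16\bigr)$, as listed.

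Now $272\cdot32=8704>7921=89^2$. We can therefore fix $L$ with $g_{st}g_{ts}>g_{ss}^2$.

Finally, replace the four links of fixed failure probability by networks from Lemma 14. Each $F_{ij}$ is $1$-Lipschitz in each failure probability, so the strict inequality survives for large $\ell$. We use copies of one network for $sx$ and $ty$, and copies of another for $ux$ and $vy$. The symmetry $s\leftrightarrow t$, $u\leftrightarrow v$, $x\leftrightarrow y$ then gives $g_{ss}=g_{tt}$. This value is positive because all links may fail. ∎

Uncertainty is essential here. With fixed link probabilities, the conditional correlation inequalities of van den Berg, Häggström, and Kahn (2006) give $F_{st}F_{ts}\le F_{ss}F_{tt}$ for every gadget. Thus our reduction does not apply to the mean unreliability.

*Proof of Theorem 12.* Fix the gadget of Lemma 15, and let $\lambda=g_{st}g_{ts}/g_{ss}^2>1$. Fix integers $J,K$ with
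$$(b/a^2)^J\ge2,\qquad K\log_2\lambda>5/\gamma,$$
where $\gamma$ is from Fact 4. These constants depend only on $\mu$ and $\sigma^2$.

Let $H$ be a graph with $h\ge1$ edges and no isolated vertices, so that $|V_H|\le2h$. We build a network on $V_H\cup\{s,t\}$. For each edge $\{u,v\}$ of $H$, add $K$ gadgets with poles $(s,t,u,v)$ and $K$ gadgets with poles $(s,t,v,u)$, all with new inner vertices. Also add $J$ standard links from $s$ to $t$. The network has $m\le h/c$ links for a constant $c>0$.

For $\tau:V_H\to\{s,t\}$, let $U_\tau$ be the unreliability after each $u\in V_H$ is merged into $\tau(u)$. For all values of the link probabilities,
$$\max_\tau U_\tau\le U\le\sum_\tau U_\tau . \tag{4}$$
The left inequality holds because merging only adds connections. For the right one, take a link set that does not connect $s$ and $t$. They remain disconnected if $\tau$ sends the vertices in the component of $s$ to $s$, and all others to $t$.

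After merging, the gadgets meet only in $s$ and $t$, so $U_\tau$ is a product of independent factors. If $\tau$ cuts $\mathrm{cut}(\tau)$ edges of $H$, then
$$\mathrm E[U_\tau^2]=b^J\,g_{ss}^{2Kh}\,\lambda^{K\,\mathrm{cut}(\tau)} .$$
The largest of these values is $\Phi=b^Jg_{ss}^{2Kh}\lambda^{K\,\mathrm{mc}(H)}$. By (4) and the triangle inequality in $L^2$,
$$\Phi\le\mathrm E[U^2]\le4^{|V_H|}\Phi\le16^h\Phi .$$

Next, $U$ is the product of the $J$ direct failure probabilities and an independent factor $U'$. Hence
$$\mathrm E[U]^2\le a^{2J}\,\mathrm E[U'^2]\le\tfrac12b^J\,\mathrm E[U'^2]=\tfrac12\mathrm E[U^2].$$
It follows that $\Phi/2\le\mathrm V[R]\le16^h\Phi$.

An approximation of $\mathrm V[R]$ within a factor $2^{cm}\le2^h$ thus determines $\log_2\Phi$ within additive error $5h$. This determines $\mathrm{mc}(H)$ within $5h/(K\log_2\lambda)<\gamma h$, which is NP-hard.

To obtain a simple graph, note that two standard links in series act as one link with mean $\mu^2$ and second moment $\nu^2$. Since $\mu^4<\nu^2<\mu^2$, these parameters also satisfy the hypothesis. Run the construction for them, subdivide every link once, and halve $c$. ∎

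### 6.2 All Terminals with Unbounded Spread

*Proof of Theorem 13.* Take a bipartite graph with sides $V_1,V_2$, with $h\ge1$ edges and $Z$ independent sets. We may assume that it has no isolated vertices, since each only doubles $Z$. For every edge $uv$ with $u\in V_1$, add a new link $su$ and a new link $vt$. The result $H$ is a connected union of $h$ link-disjoint paths $s\,u\,v\,t$.

A bipartition separating $s$ from $t$ crosses such a path three times if $u$ is on the side of $t$ and $v$ is on the side of $s$. Otherwise it crosses the path once. Hence the minimum $s$–$t$ cuts have size $h$. They correspond bijectively to independent sets, by taking the vertices of $V_1$ on the side of $t$ and those of $V_2$ on the side of $s$. Removing a minimum $s$–$t$ cut leaves exactly two components.

Give the $3h$ links of $H$ the fixed failure probability $q=\varepsilon8^{-h}$, where $0<\varepsilon<1$. Add one link $st$ whose probability is uniform on $[0,1]$. Then $\mathrm V[R]=I^2/12$, where $I$ is the probability that the present links of $H$ form exactly two components, separating $s$ from $t$. In this event, the set of failed links is either a minimum $s$–$t$ cut or has more than $h$ links. Thus
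$$Zq^h(1-q)^{2h}\le I\le Zq^h+8^hq^{h+1},$$
and so $I/q^h\in(1\pm\varepsilon)Z$.

Now give each link of $H$ the positive variance $\zeta=\varepsilon q^{2h}/(72h)$. This moves the law of each pair $(X_e,Y_e)$ by $2\zeta$ in total variation and leaves $\mathrm E[R]$ unchanged. By (2), it changes $\mathrm V[R]$ by at most $6h\zeta=\varepsilon q^{2h}/12$. Therefore
$$12\,\mathrm V[R]/q^{2h}\in(1\pm4\varepsilon)Z^2 .$$
All input numbers have polynomial length, so an FPRAS for $\mathrm V[R]$ gives one for $Z$. ∎

Table 1 collects the results.

| | Mean reliability | Mean unreliability | Variance, polynomial $\kappa$ | Variance, arbitrary $\kappa$ |
|---|---|---|---|---|
| All-terminal | FPRAS | FPRAS | FPRAS (Thm. 7) | #BIS-hard (Thm. 13) |
| Two-terminal | FPRAS | #BIS-hard | NP-hard (Thm. 12) | NP-hard (Thm. 12) |

*Table 1: Approximability on general graphs. The results on means are those cited in Section 2.*

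## 7 Application for Learned Link Probabilities

Suppose that link $e$ was observed $n_e\ge0$ times and was present $j_e$ times. Under independent uniform priors, the posterior of $P_e$ is $\mathrm{Beta}(j_e+1,n_e-j_e+1)$.

For Bayesian networks, Nakamura, Nishino, and Yasuda (2026) ranked parameters by how much the output variance drops when the variance of one parameter is divided by ten. We consider the same operation on sets of links. Let $\Delta(A)$ be the drop in $\mathrm V[R]$ when it is applied to every link in $A\subseteq E$.

**Theorem 16.** *Given any network and the list of observations, the posterior variance of all-terminal reliability has an FPRAS. Moreover, given $1\le k\le m$, we can find, with the same time and confidence guarantees, a set $A$ of $k$ links with*
$$\Delta(A)\ge\bigl(1-(1-1/k)^k-\varepsilon\bigr)\max_{|A'|=k}\Delta(A').$$

*Proof.* We have $\rho_e=1/(n_e+3)$, so $\kappa\le1+\max_en_e/3$ is bounded by the input length. Theorem 7 gives the first claim.

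Expand $R=\sum_{S\subseteq E}c_S\prod_{e\in S}(P_e-\mu_e)$. The terms are orthogonal. With $\omega_S=c_S^2\prod_{e\in S}\sigma_e^2$, we obtain
$$\mathrm V[R]=\sum_{S\ne\emptyset}\omega_S,\qquad \Delta(A)=\sum_S\omega_S\bigl(1-10^{-|S\cap A|}\bigr).$$
Thus $\Delta$ is monotone and submodular. Also $\sum_e\Delta(\{e\})\ge0.9\,\mathrm V[R]$, so the optimum $\Delta^*$ is at least $0.9\,\mathrm V[R]/m$.

We run the greedy algorithm of Nemhauser, Wolsey, and Fisher (1978). At each step, estimate the remaining variance for every candidate link within a factor $1\pm\varepsilon/(3m^2)$, and choose the smallest estimate. The modified inputs have spread at most $10\kappa$, so Theorem 7 applies. By submodularity, the successive sets satisfy
$$\Delta^*-\Delta(A_{i+1})\le\Bigl(1-\frac1k\Bigr)\bigl(\Delta^*-\Delta(A_i)\bigr)+\frac{2\varepsilon\,\mathrm V[R]}{3m^2}.$$
Over $k\le m$ steps, the error terms add up to at most $2\varepsilon\mathrm V[R]/(3m)\le\varepsilon\Delta^*$. ∎

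## 8 Conclusion

The variance separates two reliability measures whose means are both approximable. For links of comparable uncertainty, it has an FPRAS in the all-terminal case and is NP-hard to approximate within an exponential factor in the two-terminal case.

Our algorithm has a running time of high polynomial degree, and we have not implemented it. A direct algorithm for Lemma 10 would be a first step toward practical use. We also leave open the higher moments of all-terminal reliability, and the two-terminal variance when the mean reliability is bounded away from one.

## References

- I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 1999.
- J. van den Berg, O. Häggström, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Struct. Algorithms* 29, 2006.
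- X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
- M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica* 38, 2004.
- W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.
- H. Guo and M. Jerrum. A polynomial-time approximation algorithm for all-terminal network reliability. *SIAM J. Comput.* 48, 2019.
- J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.
- P. Hooper, Y. Abbasi-Yadkori, R. Greiner, and B. Hoehn. Improved mean and variance approximations for belief net responses via network doubling. *UAI*, 2009.
- M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22, 1993.
- D. R. Karger. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM J. Comput.* 29, 1999.
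- D. R. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM* 43, 1996.
- R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.
- K. Nakamura, T. Inoue, M. Nishino, and N. Yasuda. Impact of link availability uncertainty on network reliability: analyses with variances. *IEEE ICC*, 2022.
- K. Nakamura, M. Nishino, and N. Yasuda. Variance computation for weighted model counting with knowledge compilation approach. *AAAI*, 2026. Full version: arXiv:2601.03523.
- G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.
- OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, September 2026.
- J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.* 12, 1983.
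- L. G. Valiant. The complexity of computing the permanent. *Theor. Comput. Sci.* 8, 1979.

## Appendix A: Weighted Common Bases

We derive the weighted form of Fact 1. The method replaces weights by paths, as is standard for the permanent since Valiant (1979).

Let $\mathcal M_1,\mathcal M_2$ be the two matroids. All common bases have the same size, so clearing denominators multiplies their total weight by a known factor. We may thus assume that the weights are nonnegative integers.

For an element $z$, write $w(z)=\sum_{i=0}^k\beta_i2^i$ in binary. Build an acyclic digraph $\mathcal D_z$ on vertices $v_0,\dots,v_k,v_*$. It has two arcs from $v_{i-1}$ to $v_i$ for each $i\ge1$, and one arc from $v_i$ to $v_*$ whenever $\beta_i=1$. There are exactly $w(z)$ paths from $v_0$ to $v_*$. Add a loop at every vertex, a half-arc $z^{\rm in}$ entering $v_0$, and a half-arc $z^{\rm out}$ leaving $v_*$.

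The new ground set consists of all arcs, loops, and half-arcs. We define two matroids of equal rank on it.

- $\mathcal M'_1$ is the direct sum of a copy of $\mathcal M_1$ on the elements $z^{\rm in}$ and the partition matroid that chooses one element leaving each vertex.
- $\mathcal M'_2$ is the direct sum of a copy of $\mathcal M_2$ on the elements $z^{\rm out}$ and the partition matroid that chooses one element entering each vertex.

In a common basis, every vertex has one entering and one leaving element. By acyclicity, the choice in $\mathcal D_z$ is either all loops, or one path from $z^{\rm in}$ to $z^{\rm out}$ with loops at the remaining vertices. The elements $z$ with the second kind of choice form a common basis $B$ of $\mathcal M_1$ and $\mathcal M_2$, and each such $B$ arises in exactly $\prod_{z\in B}w(z)$ ways. The construction has polynomial size, so Fact 1 applies. ∎
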